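# On the Limitations of Gaussian Encoders in Multimodal VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal variational autoencoder (VAE) should map all modalities to one latent space, from which missing modalities can be generated coherently and with full diversity. Existing models fall short, and the shortfall is usually attributed to their objectives. We prove a limitation that no objective can remove. It holds whenever the unimodal encoders are Gaussian, for any latent dimension, covariances, prior, aggregation rule and decoders. For almost every rule that specifies which combinations of modalities are coherent, a model with an aligned latent space and accurate reconstructions can exceed chance-level coherence only by collapsing onto a small set of outputs. With a Gaussian prior and tight unimodal bounds, this set contains polylogarithmically many completions per input, on average. Further, the cross-modal ELBOs have an irreducible gap, essentially at least the total correlation of the data. For diagonal covariances we prove a bound for every discrete bimodal dataset, which is sharp up to an additive constant when the modalities cannot be predicted from each other in expectation. Hence, the universality of unimodal Gaussian VAEs fails already for two modalities.

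## 1 Introduction

Multimodal VAEs learn from paired data, such as images with captions, by encoding each modality into a common latent space. In practice, the models that generate coherent samples tend to lose quality and diversity. Daunhawer et al. (2022) documented this tradeoff and linked the loss of quality to the sub-sampling of modalities. They also found that no model they tested, with or without sub-sampling, met all criteria at once. Much of the later work has therefore changed the objective or the way in which encoders are aggregated.

Can a good objective, combined with enough capacity, remove the tradeoff? For a single modality, Gaussian VAEs can fit very general distributions with an asymptotically tight bound (Dai and Wipf, 2019). We show that for two or more modalities the answer is no. Gaussian encoders that share a latent space can express only a tiny fraction of the possible relations between modalities, however large that space is.

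This has two consequences. First, coherence, diversity and a shared latent space with accurate reconstructions are incompatible on generic data. Second, objectives that were designed to avoid the gap of mixture-based models have an irreducible gap of their own. The gap can be as large as all of the information shared between two modalities, even on a simple explicit dataset.

## 2 Related work

Early multimodal VAEs fit a separate encoder for each subset of modalities (Suzuki et al., 2016). Scalable variants aggregate unimodal encoders as a product (Wu and Goodman, 2018), a mixture (Shi et al., 2019) or a mixture of products (Sutter et al., 2021). Later models add cross-modal bounds (Hwang et al., 2021; Hirt et al., 2024), modality-specific latent spaces (Palumbo et al., 2023), new pooling rules (Vo and Valera, 2026) or full covariances (Caretti and Sanguinetti, 2026). The Gaussian versions of all these models belong to the family that we study. Senellart and Allassonnière (2025) give empirical evidence that Gaussian unimodal encoders are too rigid, and replace them with flows.

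Known limitations concern narrower families. Daunhawer et al. (2022) and Wolff et al. (2022) analyze mixture-based objectives.¹ Shekhovtsov et al. (2022) characterize the unimodal exponential-family VAEs whose bound is exactly tight, and note that nearly deterministic models escape this restriction. Our results allow such models. They also allow unbounded dimension, unlike rank arguments such as the softmax bottleneck (Yang et al., 2018). Table 1 gives an overview.

Our proofs build on several earlier ideas. Ben-David et al. (2002) combine dimension reduction with counting to show that most concept classes have no large-margin embedding. The random subspaces that we use are those of Ghazi et al. (2018), and their analysis by hypercontractivity is in the spirit of Klartag and Regev (2011). Lemma 3 resembles the rank bounds for design matrices of Barak et al. (2011).

**Table 1:** Overview of the results. The latent dimension, prior, decoders and training procedure are arbitrary.

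| Result | Encoder covariances | Data | Limitation |
|---|---|---|---|
| Theorem 1 | arbitrary | almost every relation | coherence requires collapse, misalignment or decoding errors |
| Theorem 2 | arbitrary | almost every relation | cross-modal gap is at least the total correlation, minus $1+o(1)$ |
| Theorem 3 | diagonal | every finite bimodal distribution | cross-modal gap is at least the mutual information, minus a predictability term |

¹ The inequality of Daunhawer et al. needs further hypotheses as printed. For independent modalities, encoders equal to the prior and decoders equal to the marginals attain the expected log-evidence. Nothing here depends on that inequality.

## 3 Multimodal VAEs with Gaussian encoders

Let $X=(X_1,\dots,X_M)$ have distribution $p$. Following Daunhawer et al. (2022), we consider discrete modalities. Each takes values in $[N]=\{1,\dots,N\}$, and we call a value of a given modality a *symbol*. Logarithms are natural.

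### 3.1 The family of models

**Definition 1.** A *Gaussian multimodal VAE* has a latent space $\mathbb R^d$, a prior $q(z)$, decoders $q_\phi(x_i\mid z)$, a joint encoder $p_\theta(z\mid x)$ and unimodal encoders $p_\theta(z\mid x_i)$. For every symbol $x_i$, the distribution $p_\theta(z\mid x_i)$ is a nondegenerate Gaussian. Everything else is unrestricted, including $d$.

Modality-specific latent variables can be included in $z$ or absorbed into the decoders. Write $a_i(x_i,z)=p(x_i)p_\theta(z\mid x_i)$. Its marginal $a_i(z)$ is the aggregated posterior of modality $i$, and its conditional $a_i(x_i\mid z)$ is the ideal decoder.

### 3.2 The desired criteria

Generating all other modalities from a real sample of the first yields the distribution

$$Q(x)=\int a_1(x_1,z)\prod_{j\ge2}q_\phi(x_j\mid z)\,dz .$$

Let the relation $E\subseteq[N]^M$ contain the tuples that are semantically consistent. The *coherence* of the model is $Q(E)$.

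**Definition 2.** The *misalignment* and the *decoding errors* are

$$\alpha=1-\int\min_i a_i(z)\,dz,\qquad r_i=\mathbb E_{a_i(z)}\,\mathrm{TV}\big(a_i(x_i\mid z),\,q_\phi(x_i\mid z)\big).$$

For two modalities, $\alpha$ is the total variation distance between the aggregated posteriors. The error $r_i$ is at most the probability that encoding and decoding modality $i$ changes the input.

**Definition 3.** The *unimodal ELBO* and the *cross-modal ELBO* of modality $i$ are

$$\mathcal L_i=\mathbb E_{a_i}[\log q_\phi(x_i\mid z)]-\mathbb E_p\,\mathrm{KL}\big(p_\theta(z\mid x_i)\,\|\,q(z)\big),$$

$$\mathcal L_{\cdot\mid i}=\mathbb E_{p(x)p_\theta(z\mid x)}\Big[\sum_{j\ne i}\log q_\phi(x_j\mid z)\Big]-\mathbb E_p\,\mathrm{KL}\big(p_\theta(z\mid x)\,\|\,p_\theta(z\mid x_i)\big).$$

Their gaps are $\delta_i=-H(X_i)-\mathcal L_i$ and $g_i=-H(X\mid X_i)-\mathcal L_{\cdot\mid i}$. The KL term of $\mathcal L_i$ is the *rate* of modality $i$.

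Both gaps are KL divergences and hence non-negative. Without the Gaussian restriction, all criteria can be met together. The choice $Z=X$ with exact posteriors gives $Q=p$ and $\alpha=r_i=\delta_i=g_i=0$.

## 4 Gaussian encoders limit cross-modal generation

### 4.1 An intuition about the limitation

Suppose that the latent space is aligned and that each decoder inverts its own encoder. Bayes' rule then determines the decoders, and $Q$ merely records how the $MN$ Gaussians overlap.

One might expect that any pattern of overlaps can be arranged in high dimension. However, under a Gaussian prior the overlaps can be read off from a random subspace of polylogarithmic dimension. On that subspace, each encoder is described by the few coefficients of a quadratic polynomial. Therefore, about $N\operatorname{polylog}N$ bits describe everything the model generates, while a typical relation takes about $N^M$ bits. For a learned prior, no reference Gaussian is given from which to draw the subspace. We show that diversity itself forces a small number of suitable references to exist.

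### 4.2 A formalization of the limitation

A *random relation of density $\lambda$* contains each tuple independently with probability $\lambda$. Thus $\lambda$ is the coherence achieved by guessing. The model may be chosen with full knowledge of the relation.

**Theorem 1.** *There are absolute constants $c\in(0,1)$ and $C$ with the following property. Fix $M\ge2$, let $N$ be sufficiently large, and let $E$ be a random relation of any density $\lambda$. With probability at least $1-e^{-N}$, for every data distribution and every Gaussian multimodal VAE there is a set $S$ of at most $N^{2-c}$ tuples such that*

$$\underbrace{Q(E)}_{\text{coherence}}\ \le\ \underbrace{\lambda}_{\text{chance}}+\underbrace{Q(S)}_{\text{collapse}}+\underbrace{\alpha}_{\text{misalignment}}+\underbrace{\textstyle\sum_{j\ge2}r_j}_{\text{decoding errors}}+\ N^{-c}.\tag{1}$$

*If the prior is Gaussian and the rate of the first modality is at most $\log^2N$, the same holds with $|S|\le N\log^CN$ and with $1/\log N$ as the last term.*

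The proof is in Appendices B.1–B.5. The next result concerns the ELBO. Recall the total correlation $\mathrm{TC}(X)=\sum_iH(X_i)-H(X)$, which equals the mutual information when $M=2$.

**Theorem 2.** *Fix $M\ge2$. Let $p$ be uniform on a random relation of density $\lambda\ge N^{-c/2}$. With probability tending to one as $N\to\infty$, we have $\mathrm{TC}(X)=\log(1/\lambda)+o(1)$, and every Gaussian multimodal VAE satisfies*

$$\sum_{i=1}^Mg_i\ \ge\ \mathrm{TC}(X)-1-o(1).$$

The proof is in Appendix B.6. Theorem 2 and the first part of Theorem 1 remain true if each unimodal encoder is a mixture of up to $N^{c/4}$ Gaussians.

Most implementations use diagonal covariances, and for these we need no randomness in the data. The *maximal correlation* $\rho$ is the largest correlation between a function of $X_1$ and a function of $X_2$. It is small exactly when no feature of one modality can be predicted in expectation from the other.

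**Theorem 3.** *Let $M=2$, and let $L\ge1$ be such that every pair in the support of $p$ has probability at least $e^{-L}$. If the unimodal encoders have diagonal covariances, then for an absolute constant $C'$,*

$$g_1+g_2\ \ge\ I(X_1;X_2)-C'L^2\rho^{1/40}.$$

*If each modality determines a shared label $U$, the bound also holds with $I(X_1;X_2\mid U)$ in place of $I(X_1;X_2)$, and with $\rho$ the largest maximal correlation given a value of $U$.*

The proof is in Appendices B.7 and B.8.

### 4.3 Implications of the theorems

First, tight unimodal ELBOs force both alignment and accurate decoding. This turns Theorem 1 into a tradeoff between likelihood, coherence and diversity.

**Corollary 1.** *In (1), the terms $\alpha+\sum_{j\ge2}r_j$ can be replaced by $\sum_i\sqrt{\delta_i}$. In this form, the statement for Gaussian priors needs no assumption on the rate.*

Consider a coherent model with a Gaussian prior and tight unimodal ELBOs, for small $\lambda$. Nearly all of its samples come from a set with at most $\log^CN$ completions per input on average, out of about $\lambda N^{M-1}$ valid ones. At a fixed density, the guaranteed loss of diversity grows by a factor of $N$ with each additional modality.

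Second, the limitation reaches objectives that do not reconstruct modalities from incomplete inputs.

**Corollary 2.** *In the setting of Theorem 2, let $\Delta=\mathrm{TC}(X)-1-o(1)$. The objective of Hwang et al. (2021), with weight $\omega\in[0,1]$ on its cross-modal terms, is at most $-H(X)-\omega\Delta/M$. The objective of Hirt et al. (2024), with probability at least $\omega$ on each single-modality mask, is at most $-H(X)-\omega\Delta$. Both are taken with KL coefficient $\beta=1$.*

Both corollaries are proved in Appendix B.9.

## 5 Examples

### 5.1 The gap on explicit data

Let $a,b,s$ be independent and uniform in the field with $2^n$ elements. Set $X_1=(a,s)$ and $X_2=(b,ab-s)$, and append to each modality an independent uniform "style" of $\operatorname{poly}(n)$ bits. Both conditionals are easy to sample, $L=\operatorname{poly}(n)$, and $I(X_1;X_2)=n\log2$.

The styles do not affect $\rho$. For a nontrivial additive character $\chi$, conditional expectation given $X_1$ maps the function $f(b)\chi(t)$ of $X_2=(b,t)$ to $\chi(-s)\,\mathbb E_b[f(b)\chi(ab)]$. By Parseval's identity, this image has norm $2^{-n/2}\|f\|_2$. Different characters have orthogonal images, and functions of $b$ alone are mapped to constants. Hence $\rho=2^{-n/2}$, and for diagonal covariances Theorem 3 gives

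$$g_1+g_2\ge I(X_1;X_2)-o(1).$$

### 5.2 The bounds are sharp

**The cross-modal gap.** For any bimodal data, partition $[0,1]$ into intervals of lengths $p(x_1)$. Let the joint encoder be uniform on the interval of $x_1$. Let the first unimodal encoder be the Gaussian with the same mean and variance, and let the second always be the Gaussian fitted to $[0,1]$. A uniform distribution has divergence $\kappa=\frac12\log(\pi e/6)$ from its Gaussian fit. With exact decoders, $g_1=\kappa$ and $g_2=I(X_1;X_2)+\kappa$.

Consequently, on the bimodal data of Theorem 2, no model improves $g_1+g_2$ by more than $1.36+o(1)$ nats over this one-dimensional model, whose encoders ignore the second modality. On the data of Section 5.1, no diagonal model improves it by more than $0.36+o(1)$ nats.

**The three terms of Theorem 1.** Let $M=2$, fix a small $\lambda$, and let $p$ be uniform on $E$. With high probability, the marginals are nearly uniform and $E$ contains a perfect matching. Take Gaussians that are very far apart.

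- *Collapse.* Give matched symbols the same Gaussian and use the ideal decoders. Then $\alpha$ and $r_2$ are $o(1)$.
- *Misalignment.* Give each symbol its own Gaussian. Near that Gaussian, decode the symbol itself and draw the other modality from the true conditional. Then $Q\approx p$ and $r_2=o(1)$.
- *Decoding errors.* Use the encoders of the first model, but let the second decoder draw from $p(x_2\mid x_1)$. Then $Q\approx p$ and $\alpha=o(1)$.

Each model has coherence $1-o(1)$ and pays only one of the three terms. Thus none of their coefficients can be lowered.

### 5.3 The shape of the encoder matters

The gap is not explained by the fact that a Gaussian has a single mode or independent coordinates. Let $p$ be uniform on a bimodal relation $E$ in which each symbol has $k$ partners, as in Section 5.1. Use one latent coordinate for each pair in $E$.

Encode a symbol uniformly on the box with side $[0,1+1/k]$ in the $k$ coordinates of its pairs and side $[0,1]$ elsewhere. Encode a pair uniformly on the box with side $(1,1+1/k]$ in its own coordinate and side $[0,1]$ elsewhere. The pair can be decoded exactly, and the KL term of each cross-modal ELBO is $\log k+k\log(1+1/k)$. Therefore $g_1,g_2\le1$ with factorized, log-concave encoders.

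## 6 Discussion

**Implications and scope.** Changing the objective, the aggregation rule or the prior cannot make Gaussian multimodal VAEs universal. A universal model must either use richer unimodal encoders or give up a shared latent space with accurate decoding. This supports recent models with flow or diffusion-based inference (Senellart and Allassonnière, 2025; Yeo and Sung, 2026).

**Model selection.** The collapsed model of Section 5.2 has nearly perfect coherence, reconstructions and unimodal samples. Metrics based on these quantities cannot detect its failure, so conditional diversity has to be measured separately.

**Limitations.** The results are asymptotic, and their constants are far from practical values. Theorem 1 covers almost all relations, but we do not prove it for an explicit one. Laplace encoders are not covered. An ELBO gap does not by itself imply poor samples, as the misaligned model of Section 5.2 shows.

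Daunhawer et al. (2022) observed failures when shared information cannot be predicted in expectation. Small maximal correlation is a much stronger condition than the one in their experiments. In particular, our theorems do not restrict data in which only a label is shared.

## 7 Conclusion

We have shown that Gaussian encoders limit multimodal VAEs regardless of their objective and capacity. On generic data, a model must give up coherence, diversity, alignment or accurate decoding, and its cross-modal bounds cannot all be tight. It remains open to establish the same tradeoff on explicit data, and to find encoders that avoid it in a latent space of moderate dimension.

## A Definitions and standard facts

For a symbol $v$, let $p_v$ be its probability, $\nu_v$ its Gaussian encoder, and $a_v=p_v\nu_v$. The *overlap distribution* is the sub-probability distribution

$$K(x,z)=\min_ia_i(z)\prod_ia_i(x_i\mid z),\qquad K(x)=\int K(x,z)\,dz.$$

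It depends only on the weighted Gaussians $a_v$. Its $(x_i,z)$-marginal is at most $a_i(x_i,z)$. Constants in $O(\cdot)$ are absolute, and $s\wedge t=\min(s,t)$. We use the following facts.

**(F1) Hypercontractivity** (O'Donnell, 2014, Chapters 9–11). If $Z,Z'$ are $t$-correlated standard Gaussian vectors, then $\mathbb E[f(Z)f(Z')]\le\|f\|_{1+|t|}^2$. A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_s\le(s-1)\|f\|_2$ for $s\ge2$.

**(F2) Covering numbers** (Haussler, 1995). A class of $[0,b]$-valued functions of pseudo-dimension $m$ has an $\eta$-net of size at most $e(m+1)(2eb/\eta)^m$ in $L^1$ of any probability measure, for $0<\eta\le b$. An $m$-dimensional vector space of functions, composed with a fixed non-decreasing map, has pseudo-dimension at most $m$.

**(F3) Maximal correlation.** For functions with values in a Hilbert space,
$$|\mathbb E\langle f(X),g(Y)\rangle-\langle\mathbb Ef,\mathbb Eg\rangle|\le\rho\sqrt{\operatorname{Var}f\,\operatorname{Var}g}.$$
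If $Y'$ is a function of $Y$ with $k$ values, then $I(X;Y')\le\chi^2(p_{XY'}\|p_Xp_{Y'})\le k\rho^2$. Both follow from the singular value decomposition of conditional expectation.

**(F4) Variational bounds.** For distributions $P,\nu$, a function $f$ and an event $F$,
$$\mathbb E_Pf\le\mathrm{KL}(P\|\nu)+\log\mathbb E_\nu e^f,\qquad P(F)\log\tfrac1{\nu(F)}\le\mathrm{KL}(P\|\nu)+\log2.$$
Moreover, $I(X;Z)\le\mathbb E\,\mathrm{KL}(P_{Z\mid X}\|\nu)$ for every $\nu$.

## B Proofs

In B.2–B.4, we assume $2\le M\le\log N$ and $0<\varepsilon\le1/8$.

### B.1 Moments of a part of a Gaussian

Let $\tilde z=(1,z)$ and $\Sigma(\mu)=\mathbb E_\mu[\tilde z\tilde z^\top]$.

**Lemma 1.** *Let $\nu$ be Gaussian and let $\mu\le A\nu$ be a probability measure. Then*

1. $\Sigma(\nu)\preceq32A^2\,\Sigma(\mu)$;
2. $\Sigma(\mu)\preceq O(1+\log A)\,\Sigma(\nu)$;
3. $\|\Sigma(\mu)-\Sigma(\nu)\|_F\le O(1+\log A)\,\|\Sigma(\nu)\|_{\rm op}$.

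*Proof.* Let $f$ be affine with $\mathbb E_\nu f^2=1$. Either its standard deviation is at least $1/2$, or its mean has distance at least $1/2$ from $[-1/4,1/4]$. In both cases, its law has density at most one on that interval. Hence $\mu(|f|\le1/(4A))\le1/2$, so $\mathbb E_\mu f^2\ge1/(32A^2)$. This proves the first claim.

Next, let $f=\tilde z^\top H\tilde z$ with $H$ symmetric. If $\tilde z$ has mean $m$ and covariance $V$ under $\nu$, then

$$\operatorname{Var}_\nu f=2\operatorname{tr}(HVHV)+4m^\top HVHm\le2\operatorname{tr}\big(H\Sigma(\nu)H\Sigma(\nu)\big).$$

With $s=2+\log A$, Jensen's inequality and (F1) give

$$|\mathbb E_\mu f-\mathbb E_\nu f|\le A^{1/s}\|f-\mathbb E_\nu f\|_{L^s(\nu)}\le es\sqrt{\operatorname{Var}_\nu f}.$$

Taking $H=uu^\top$ proves the second claim. Maximizing over $\|H\|_F=1$ proves the third. ∎

### B.2 Compression on a random subspace

Let $B=B_1\times\dots\times B_M\subseteq[N]^M$ be a box. For non-negative weights $w_v$ on its symbols, put $s_i=\sum_{v\in B_i}w_v$ and

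$$\Phi_x(w)=\min_is_i\prod_i\frac{w_{x_i}}{s_i}\qquad(x\in B),$$

with $\Phi=0$ if some $s_i=0$. The map $\Phi$ is homogeneous of degree one, and $\|\Phi(w)\|_1\le s_1$.

It is also 3-Lipschitz in $\ell_1$. Indeed, changing the weights of modality $i$ by $\Delta$ in $\ell_1$ changes the minimum by at most $\Delta$, and the normalized weights by at most $2\Delta/s_i$.

Define $K_B=\int\Phi\big((a_v(z))_v\big)\,dz$. The ratio $\min_is_i/\prod_is_i$ is non-increasing in each $s_i$. Therefore

$$K\le K_B\ \text{on }B,\qquad\|K_B\|_1\le p(B_1).\tag{2}$$

**Lemma 2.** *For each box $B$ with $n$ symbols and each $J\ge0$, there is a list of non-negative vectors, of log-size at most $n((J+\log N)/\varepsilon)^{O(1)}$, with the following property. Whenever some Gaussian $\gamma$ satisfies $\sum_{v\in B_1}p_v\mathrm{KL}(\nu_v\|\gamma)\le Jp(B_1)$, the list contains a vector $W$ with*

$$\|K_B-W\|_1\le3\varepsilon\,p(B_1)+5\varepsilon/N.$$

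*The list does not depend on the data distribution, the encoders or $d$.*

*Proof.* After an affine change of coordinates, $\gamma$ is standard.

*Clipping.* Let $R=\log M+(J+1)/\varepsilon$, $w_v=(a_v/\gamma)\wedge e^R$ and $\bar K=\mathbb E_\gamma\Phi(w(z))$. The set $F$ on which some weight is clipped has $\gamma(F)\le Me^{-R}$, by Markov's inequality. By (F4),

$$\sum_{v\in B_1}\int_Fa_v\le\varepsilon p(B_1).$$

The integrands of $K_B$ and $\bar K$ agree outside $F$, and both have $\ell_1$-norm at most $\sum_{v\in B_1}a_v$. Thus $\|K_B-\bar K\|_1\le2\varepsilon p(B_1)$ and $\|\bar K\|_1\le p(B_1)$.

*Restriction.* Put $\zeta=\varepsilon N^{-M-1}$, $R'=R+\log(1/\zeta)$ and $k=\lceil64R'^2/\varepsilon^4\rceil$. Let $G$ be a $d\times k$ standard Gaussian matrix, let $u$ be uniform on the unit sphere of $\mathbb R^k$, and set

$$\hat K=\mathbb E_u\,\Phi(w(Gu)).$$

For fixed $u$, the vector $Gu$ has law $\gamma$. Hence $\mathbb E_G\hat K=\bar K$.

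Suppose that $\bar K(x)\ge\zeta$. Then $f=\Phi_x(w)/\bar K(x)$ has mean one and is at most $e^{R'}$. For unit vectors $u,u'$, the Gaussians $Gu$ and $Gu'$ have correlation $t=\langle u,u'\rangle$. By (F1),

$$\mathbb E_G[f(Gu)f(Gu')]\le\|f\|^2_{1+|t|}\le e^{2R'|t|}.$$

For independent uniform $u,u'$, we have $\mathbb Et^2=1/k$ and $\mathbb Ee^{st}\le e^{s^2/2k}$. Using $e^s-1\le se^s$ and Cauchy–Schwarz,

$$\operatorname{Var}_G\frac{\hat K(x)}{\bar K(x)}\le2R'\sqrt{\mathbb Et^2\;\mathbb Ee^{4R'|t|}}\le\frac{2\sqrt2R'}{\sqrt k}e^{4R'^2/k}\le\varepsilon^2.$$

If instead $\bar K(x)<\zeta$, then $\mathbb E_G|\hat K(x)-\bar K(x)|\le2\zeta$. Summing over $x$ shows that some $G$ satisfies $\|\hat K-\bar K\|_1\le\varepsilon p(B_1)+2\varepsilon/N$.

*Discretization.* Each function $u\mapsto w_v(Gu)$ is zero or has the form $e^{f(u)}\wedge e^R$, where $f$ is a polynomial of degree at most two on $\mathbb R^k$. Let $\eta=\varepsilon/(MN^2)$. By (F2), this class has an $\eta$-net in $L^1$ of the sphere with log-size $O(k^2(R+\log(1/\eta)))$.

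The list consists of all vectors $\mathbb E_u\Phi((f_v(u))_v)$ with each $f_v$ in the net. Since $\Phi$ is 3-Lipschitz, one of them is within $3n\eta\le3\varepsilon/N$ of $\hat K$. Adding the three errors completes the proof. ∎

### B.3 Diversity yields reference Gaussians

Let $K_{1j}$ denote the marginal of $K$ on modalities $1$ and $j$.

**Lemma 3.** *Let $\tau\ge1$, $b=\tau/\varepsilon$ and $j\ge2$. There are at most $b$ Gaussians and a set $U_j$ of symbols of the first modality with the following properties.*

1. *Each $v\in U_j$ satisfies $\mathrm{KL}(\nu_v\|\gamma)\le J$ for one of these Gaussians $\gamma$, where $J=(b\log N)^{O(1)}$ does not depend on the model.*
2. $\sum_{v\notin U_j}\sum_w\big(K_{1j}(v,w)\wedge\tau/N^2\big)\le5\varepsilon$.

*Proof.* Give each pair of symbols from the two modalities the weight $m_{vw}=K_{1j}(v,w)\wedge\tau/N^2$. Let $\mu_{vw}$ be the conditional law of $z$ given this pair under $K$. For every symbol $v$ of either modality,

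$$\sum_wm_{vw}\,\mu_{vw}\le p_v\nu_v.\tag{3}$$

*Pruning.* Delete all edges of weight below $\varepsilon/N^2$. Then repeatedly delete any vertex whose remaining incident weight $m_v$ is below $\varepsilon(p_v+1/N)$. The deleted weight is at most $\varepsilon+4\varepsilon$. Let $U_j$ contain the surviving symbols of the first modality. This gives the second property.

In the remaining graph, $m_{vw}/m_v\le b/N$, so every degree is at least $N/b$. Hence there are at most $b$ components. Each has diameter at most $6b$, because every third vertex on a shortest path gives a family of disjoint neighborhoods.

*A common scale.* Fix a component, and write $\Sigma_v=\Sigma(\nu_v)$ and $T=\log(N/\varepsilon)$. Choose affine coordinates in which the uniform mixture of its Gaussians has mean zero and identity covariance. The matrices $\Sigma_v$ of the component then average to $I$. By (3),

$$\mu_{vw}\le\frac{N^2}{\varepsilon}\,(\nu_v\wedge\nu_w),\qquad\sum_w\frac{m_{vw}}{m_v}\mu_{vw}\le\frac{\nu_v}{\varepsilon}.$$

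Apply Lemma 1(1) to the mixture and Lemma 1(2) to each of its terms:

$$\Sigma_v\preceq\frac{32}{\varepsilon^2}\sum_w\frac{m_{vw}}{m_v}\Sigma(\mu_{vw})\preceq O\Big(\frac{Tb}{\varepsilon^2N}\Big)\sum_{w\in\text{component}}\Sigma_w\preceq\Lambda I,\qquad\Lambda=O(Tb/\varepsilon^2).$$

*Comparison along paths.* For an edge $vw$, compare both endpoints with $\mu_{vw}$. Lemma 1 gives $\|\Sigma_v-\Sigma_w\|_F=O(T\Lambda)$ and $\Sigma_w\preceq e^{O(T)}\Sigma_v$. Chain these bounds along shortest paths and average over the far endpoint. We obtain

$$\|\Sigma_v-I\|_F=O(bT\Lambda),\qquad\Sigma_v\succeq e^{-O(bT)}I.$$

Let $\gamma$ be the standard Gaussian in these coordinates, and let $s$ range over the eigenvalues of $\Sigma_v$. Since $s-1-\log s\le4(s-1)^2\max\{1,\log(1/s)\}$,

$$\mathrm{KL}(\nu_v\|\gamma)=\tfrac12\sum_s(s-1-\log s)=O\big((bT)^3\Lambda^2\big).$$

This bound does not involve $d$, and it proves the first property. ∎

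### B.4 The capacity of Gaussian encoders

**Proposition 1.** *For an absolute constant $C_0\ge1$, there is a list $\mathcal W$ of non-negative vectors of mass at most $1+8\varepsilon$, with*

$$\log|\mathcal W|\le N^{2-1/C_0}\big(\varepsilon^{-1}\log N\big)^{C_0},$$

*such that every overlap distribution satisfies $\sum_x(K(x)-W(x))_+\le9M\varepsilon$ for some $W\in\mathcal W$. For models with a Gaussian prior and first rate at most $\log^2N$, a list of log-size $N(\varepsilon^{-1}\log N)^{C_0}$ suffices.*

*Proof.* For the second statement, apply Lemma 2 to the full box, with the prior as $\gamma$.

For the first, apply Lemma 3 for each $j\ge2$ and form two kinds of boxes.

- Partition $\bigcup_jU_j$ into at most $Mb$ non-empty blocks, each with one reference Gaussian. A block $B_1$ gives the box $B_1\times[N]^{M-1}$.
- Every other symbol $v$ of the first modality gives the box with $B_1=\{v\}$ and $B_j=\{w:K_{1j}(v,w)>\tau/N^2\}$. Its reference Gaussian is $\nu_v$ itself.

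There are at most $N$ boxes, and their first factors are disjoint. By Lemma 3(2), the mass of $K$ outside them is at most $5(M-1)\varepsilon$. Apply Lemma 2 to each non-empty box and let $W$ be the sum of the resulting vectors. The errors add up to at most $8\varepsilon$. By (2), $W$ has the required mass and accuracy.

For each $j$, at most $N^2/\tau$ pairs have $K_{1j}>\tau/N^2$. The boxes therefore contain at most

$$n=M^2bN+N+MN^2/\tau$$

symbols, counted with multiplicity. They can be specified with $O(n\log N)$ bits. Lemma 2 applies with $J=(b\log N)^{O(1)}$ to the first kind and with $J=0$ to the second. Hence

$$\log|\mathcal W|\le\big(N\tau^{O(1)}+N^2/\tau\big)\big(\varepsilon^{-1}\log N\big)^{O(1)}.$$

Choose $\tau$ to be a sufficiently small fixed power of $N$. In both statements, discard list entries of mass above $1+8\varepsilon$. ∎

Set $c=1/(C_0(2C_0+5))$ and $C=3C_0+3$. Let $(\ell,t)=(N^{2-c},N^{-c})$ in the general case, and $(\ell,t)=(N\log^CN,1/\log N)$ for a Gaussian prior with first rate at most $\log^2N$.

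**Lemma 4.** *For large $N$, with probability at least $1-e^{-N}$, every overlap distribution in either case satisfies*

$$\sum_{x\in E}\big(K(x)\wedge1/\ell\big)\le\lambda+t.$$

*Proof.* Apply Proposition 1 with $\varepsilon=t^2$. The two lists have log-sizes at most $N^{2-5c}\log^{C_0}N$ and $N\log^{3C_0}N$, respectively.

For a fixed $W$, the vector $W'=W\wedge1/\ell$ satisfies $\sum_xW'(x)^2\le2/\ell$. By Hoeffding's inequality,

$$\Pr\big[W'(E)>\lambda(1+8\varepsilon)+t/2\big]\le e^{-t^2\ell/4}.$$

In both cases, $t^2\ell/4\ge\log|\mathcal W|+N+1$ for large $N$. A union bound therefore handles both lists. Finally, $K\wedge1/\ell\le W'+(K-W)_+$, and $(8+9M)t^2\le t/2$ for large $N$. ∎

For mixtures of at most $N^{c/4}$ Gaussians, treat each component as a symbol. Apply Proposition 1 to the enlarged alphabets, and sum each list entry over components. The bound on the log-size grows by a factor $O(N^{c/2})$, so the general case of Lemma 4 still holds. The next two proofs use nothing else about the encoders.

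### B.5 Proof of Theorem 1

Let $\underline a(z)=\min_ia_i(z)$ and

$$Q'(x)=\int\underline a(z)\,a_1(x_1\mid z)\prod_{j\ge2}q_\phi(x_j\mid z)\,dz.$$

Then $Q'\le Q$ and $\|Q-Q'\|_1=\alpha$. Replacing each decoder by $a_j(x_j\mid z)$ turns $Q'$ into $K$. Total variation is subadditive on products and $\underline a\le a_j$, so $\sum_x(Q'-K)_+\le\sum_{j\ge2}r_j$.

Let $S=\{x:Q(x)>1/\ell\}$, which has at most $\ell$ elements. Outside $S$, we have $Q\le(K\wedge1/\ell)+(Q-K)_+$. Summing over $E\setminus S$ and using Lemma 4,

$$Q(E\setminus S)\le\lambda+t+\alpha+\sum_{j\ge2}r_j.\qquad∎$$

### B.6 Proof of Theorem 2

By Chernoff's bound, with probability tending to one, every symbol lies in $(1+o(1))\lambda N^{M-1}$ tuples of $E$. This gives $|E|=(1+o(1))\lambda N^M$ and $\mathrm{TC}(X)=\log(1/\lambda)+o(1)$.

We may assume that all $g_i$ are finite. Let $P(x,z)=p(x)p_\theta(z\mid x)$. By the chain rule, and since cross-entropy is at least entropy,

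$$g_i=\mathrm{KL}\Big(P\,\Big\|\,a_i(x_i,z)\prod_{j\ne i}q_\phi(x_j\mid z)\Big)\ge\mathrm{KL}(P_{X_iZ}\|a_i)+\mathrm{TC}(X\mid Z).$$

With $\bar a(z)=\frac1M\sum_ia_i(z)$, it follows that

$$\mathbb E_P\log\frac{P(x,z)\,\bar a(z)^{M-1}}{\prod_ia_i(x_i,z)}=\mathrm{TC}(X\mid Z)+\sum_i\mathrm{KL}(P_{X_iZ}\|a_i)-(M-1)\mathrm{KL}(P_Z\|\bar a)\le\sum_ig_i.$$

The AM–GM inequality for the $M-1$ largest values $a_i(z)$ gives $\prod_ia_i(z)\le e\,\underline a(z)\,\bar a(z)^{M-1}$. Hence the left-hand side is at least $\mathbb E_P\log(P/K)-1$.

Put $K'=K\wedge1/\ell$, so that $\log(K/K')\le\ell K$. The log-sum inequality, applied first in $z$ and then in $x$, yields

$$1+\sum_ig_i\ge\sum_{x\in E}p(x)\log\frac{p(x)}{K(x)}\ge-\log K'(E)-\frac{\ell}{|E|}.$$

By Lemma 4, $K'(E)\le\lambda+N^{-c}=(1+o(1))\lambda$. Moreover, $\ell/|E|=O(N^{-c/2})$. ∎

### B.7 An inequality for one latent coordinate

Write the two modalities as $X$ and $Y$. Let $h(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. For scalar Gaussians with means $m,m'$ and standard deviations $\sigma,\sigma'$, and for any distribution $P$,

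$$h^2\le-2\log\!\int\!\sqrt{\nu\nu'}=\frac{(m-m')^2}{2(\sigma^2+\sigma'^2)}+\log\frac{\sigma^2+\sigma'^2}{2\sigma\sigma'}\le\mathrm{KL}(P\|\nu)+\mathrm{KL}(P\|\nu').\tag{4}$$

The last step is Jensen's inequality.

Parameterize the Gaussians near the standard one by their relative densities $\exp(\vartheta_1z+\vartheta_2(z^2-1)-\Psi(\vartheta))$. The function $\Psi$ is smooth near zero, and $\Psi(\vartheta)=O(|\vartheta|^2)$. By the explicit formula in (4), $h$ is comparable to the distance between parameters within a small $h$-ball around the standard Gaussian.

**Lemma 5.** *There is an absolute $c_1>0$ such that, if $0<\eta\le1$ and scalar Gaussians satisfy $h=h(\nu,\nu')\le c_1\eta$, then for every $P$,*

$$\mathrm{KL}(P\|\nu')\le(1+\eta)\mathrm{KL}(P\|\nu)+O(h^2/\eta).$$

*Proof.* Take $\nu$ to be standard and let $\nu'$ have parameter $\vartheta$. By (F4),

$$\mathrm{KL}(P\|\nu')-\mathrm{KL}(P\|\nu)=\Psi(\vartheta)-\mathbb E_P[\vartheta_1z+\vartheta_2(z^2-1)]\le\Psi(\vartheta)+\eta\,\mathrm{KL}(P\|\nu)+\eta\,\Psi(-\vartheta/\eta).$$

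The two terms with $\Psi$ are $O(h^2/\eta)$. ∎

**Lemma 6.** *There is an absolute $c_2>0$ with the following property. Let $L$ be as in Theorem 3, $0<\xi\le c_2/L$ and $\rho\le\xi^{40}$. Let a real variable $Z$ have arbitrary conditional laws $P_{xy}$, and let $\nu_x,\nu_y$ be scalar Gaussians. Put*

$$D(x,y)=\mathrm{KL}(P_{xy}\|\nu_x)+\mathrm{KL}(P_{xy}\|\nu_y),\qquad D=\mathbb E\,D(X,Y).$$

*Then $I(X,Y;Z)\le(1+O(\xi L))\,D$.*

*Proof.* The support has at most $e^L$ pairs. Thus $I(X,Y;Z)\le L$, also conditionally on any event, and we may assume $D<L$.

**Case 1: $D>\xi^5$.** We show that the Gaussians of one modality can be quantized coarsely. Put $\eta=\xi^6$ and $T=\xi^{-14}$, and associate with each symbol the interval $[m_v-T\sigma_v,\,m_v+T\sigma_v]$.

Consider a set of $x$'s and a set of $y$'s, each of probability at least $\eta$. By (F3), their product has probability at least $\eta^2-\rho>L/T$. By Markov's inequality, it contains a pair with $D(x,y)\le T$. By (4),

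$$\text{the intervals of this pair intersect, and }|\log(\sigma_x/\sigma_y)|\le T+1.\tag{5}$$

Let $l_X$ be the largest number such that the left endpoint for $X$ is at least $l_X$ with probability at least $\eta$. Let $u_X$ be the smallest number such that the right endpoint is at most $u_X$ with probability at least $\eta$. Define $l_Y$ and $u_Y$ likewise.

By (5), $l_X\le u_Y$ and $l_Y\le u_X$. Hence $l_X\le u_X$ or $l_Y\le u_Y$, and by symmetry we assume the latter. The interval of $Y$ then contains $l_Y$ with probability at least $1-2\eta$. If $s$ is a median of $\log\sigma_X$, then (5) also gives $|\log\sigma_Y-s|\le T+1$ with probability at least $1-2\eta$. Therefore, with probability at least $1-4\eta$,

$$\big((m_Y-l_Y)/\sigma_Y,\ \log\sigma_Y-s\big)\in[-2T,2T]^2.$$

Divide this square into cells whose side is a small constant times $\eta/T$. There are $O(T^4/\eta^2)=O(\xi^{-68})$ cells. By (4), Gaussians in the same cell have $h\le c_1\eta$. Let $Y'$ record the cell, with one extra value for points outside the square.

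By (F3), $I(X;Y')=O(\xi^{12})$. Applying (F4) and Lemma 5 with one Gaussian per cell gives

$$I(X,Y;Z\mid Y')\le(1+\eta)\,\mathbb E\,\mathrm{KL}(P_{XY}\|\nu_Y)+O(\eta)+4\eta L.$$

Also, $I(Y;Z\mid X)\le\mathbb E\,\mathrm{KL}(P_{XY}\|\nu_X)$. Since $I(X;Z)\le I(X;Y')+I(X;Z\mid Y')$,

$$I(X,Y;Z)\le I(Y;Z\mid X)+I(X;Y')+I(X,Y;Z\mid Y')\le(1+\eta)D+O(\xi^6L).$$

This is at most $(1+O(\xi L))D$.

**Case 2: $D\le\xi^5$.** We expand around one Gaussian. Apply (F3) to $\sqrt{\nu_X}$ and $\sqrt{\nu_Y}$. Together with (4), this gives

$$(1-\rho)\,\mathbb E_{p_Xp_Y}h^2(\nu_X,\nu_Y)\le\mathbb E_p\,h^2(\nu_X,\nu_Y)\le D.$$

Hence some $y_0$ satisfies $\mathbb E\,h^2(\nu_X,\nu_{y_0})=O(D)$. By the triangle inequality, $\mathbb E\,h^2(\nu_Y,\nu_{y_0})=O(D)$ as well. Take $\nu_{y_0}$ to be standard. Call a symbol *near* if $h(\nu_v,\nu_{y_0})\le\xi$, and *far* otherwise. Each modality is far with probability $O(D/\xi^2)$.

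Let $\vartheta_v$ be the parameter of a near symbol. Put $\bar\vartheta=\mathbb E[\vartheta_X\mid X\text{ near}]$, and let $\gamma$ be the Gaussian with this parameter. Define $t_v=\vartheta_v-\bar\vartheta$ for near symbols and $t_v=0$ for far ones. Then

$$\mathbb E\,t_X=0,\qquad|t_v|=O(\xi),\qquad\mathbb E|t_X|^2+\mathbb E|t_Y|^2=O(D).$$

*Both symbols are near.* By Jensen's inequality and Taylor's theorem,

$$\begin{aligned}\mathrm{KL}(P_{xy}\|\gamma)-D(x,y)&\le\log\int\frac{\nu_x\nu_y}{\gamma}\\&=\Psi(\bar\vartheta+t_x+t_y)-\Psi(\bar\vartheta+t_x)-\Psi(\bar\vartheta+t_y)+\Psi(\bar\vartheta)\\&=t_x^\top\nabla^2\Psi(\bar\vartheta)\,t_y+O(\xi|t_x||t_y|).\end{aligned}$$

The last expression vanishes if either symbol is far. By (F3) and $\mathbb E\,t_X=0$, its expectation is $O(\rho D+\xi D)$.

*Exactly one symbol is near.* Suppose that it is $y$; the other case is the same. Lemma 5, with $\eta$ a large constant times $\xi$, gives

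$$\mathrm{KL}(P_{xy}\|\gamma)\le(1+O(\xi))D(x,y)+O(|t_y|^2/\xi).$$

By (F3), $\mathbb E\big[\mathbf 1_{X\text{ far}}|t_Y|^2\big]=O(D^2/\xi^2+\rho D)=O(\xi^3D)$.

*Both symbols are far.* By (F3), this event $F$ has probability $p(F)=O(D^2/\xi^4+\rho D/\xi^2)=O(\xi D)$. Its probability is either zero or at least $e^{-L}$, so $H(\mathbf 1_F)\le p(F)(L+1)$.

Combining the three estimates with (F4),

$$I(X,Y;Z)\le H(\mathbf 1_F)+p(F)L+\mathbb E\big[\mathbf 1_{F^c}\mathrm{KL}(P_{XY}\|\gamma)\big]\le(1+O(\xi L))D.\qquad∎$$

### B.8 Proof of Theorem 3

Put $\xi=\rho^{1/40}$; if $\rho=0$, take a small $\xi>0$ and let it tend to zero. If $\xi>c_2/L$, the theorem is trivial for $C'\ge1/c_2$, because $I(X;Y)\le L$.

Otherwise, let $P_{xy}$ be the joint encoder and define $D$ as in Lemma 6, now on $\mathbb R^d$. We may assume $D<\infty$. Let $D_k$ be the corresponding quantity for coordinate $k$. Let $\Theta$ be the expected divergence of $P_{XY}$ from the product of its coordinate marginals.

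The unimodal encoders are products, so $D=2\Theta+\sum_kD_k$. Apply (F4) with the product of the laws of the $Z_k$, and then apply Lemma 6:

$$I(X,Y;Z)\le\Theta+\sum_kI(X,Y;Z_k)\le(1+O(\xi L))D.$$

Since $I(X,Y;Z)\le L$, we obtain

$$D\ge I(X,Y;Z)-O(\xi L^2).\tag{6}$$

Consequently,

$$\begin{aligned}g_1+g_2&\ge H(X\mid Z)+H(Y\mid Z)+D-H(X\mid Y)-H(Y\mid X)\\&\ge H(X,Y)-H(X\mid Y)-H(Y\mid X)-O(\xi L^2)\\&=I(X;Y)-O(\xi L^2).\end{aligned}$$

Given a shared label $U$, apply (6) conditionally on each of its values. The same $L$ remains valid. Then use $I(X,Y;Z\mid U)\ge I(X,Y;Z)-H(U)$ and $I(X;Y)-H(U)=I(X;Y\mid U)$. ∎

### B.9 Proofs of the corollaries

*Corollary 1.* By the chain rule, $\delta_i=u_i+v_i$, where

$$u_i=\mathrm{KL}(a_i(z)\|q(z)),\qquad v_i=\mathbb E_{a_i(z)}\mathrm{KL}\big(a_i(x_i\mid z)\|q_\phi(x_i\mid z)\big).$$

Pinsker's inequality gives $\alpha\le\sum_i\int(q-a_i)_+\le\sum_i\sqrt{u_i/2}$ and $r_i\le\sqrt{v_i/2}$. Moreover, $\sqrt{u_i/2}+\sqrt{v_i/2}\le\sqrt{\delta_i}$.

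If $\delta_1\ge1$, the claimed bound is trivial. Otherwise, the first rate equals $I_{a_1}(X_1;Z)+u_1\le\log N+1$, so the assumption on the rate holds. ∎

*Corollary 2.* The objective of Hwang et al. is $(1-\omega)\mathcal L+\frac\omega M\sum_i\mathcal L_{\cdot\mid i}$ plus a constant that depends only on the data, where $\mathcal L\le-H(X)$ is the joint ELBO. We take this constant to be $-\frac\omega M\sum_iH(X_i)$, so that the ideal value is $-H(X)$. The objective is then at most $-H(X)-\frac\omega M\sum_ig_i$.

The objective of Hirt et al. averages, over masks $A$, the sum of a lower bound on $-H(X_A)$ and a lower bound on $-H(X\mid X_A)$. For $A=\{i\}$, this sum is $\mathcal L_i+\mathcal L_{\cdot\mid i}\le-H(X)-g_i$. The objective is therefore at most $-H(X)-\omega\sum_ig_i$. Theorem 2 gives both claims. ∎
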